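# The Critical Mismatch for Federated Residual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Residual Learning, each client adds its own local model to a shared global model, and the known guarantees contain no term for the mismatch between client distributions. We ask whether mismatch is still harmless when the number $N$ of clients grows and each client holds only $n$ samples. For least squares it is. For logistic regression we find a sharp threshold. If the clients' feature densities differ by at most $N^{-\gamma}$, the global model can be learned at rate $N^{-1/2+o(1)}$ if and only if $\gamma\ge 1/(2n)$, whatever the number of local features. With one local feature we determine the minimax exponent for every $n$ and $\gamma$. At constant mismatch it equals $(2^n-1)/(2^{n+1}+n-2)$.

## 1 Introduction

A federated system often has very many clients with little data each. No client can then learn an accurate model alone, but together they may learn the part of the model that they share.

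Wei, Agarwal and Langford [17] proposed Federated Residual Learning for clients whose data differ. A global model acts on global features, a local model acts on local features, and their outputs are added. The addition takes place in label space for regression and in logit space for classification. Their convergence bounds cover both cases and have no explicit dependence on distribution mismatch.

Those bounds let every client keep drawing fresh samples. With a fixed number of samples per client, the local models are never learned accurately, and their effect may be attributed to the global model. Differences between the clients' feature distributions make this confusion possible. Our goal is to find how much of this mismatch the residual model can absorb.

We make three contributions: 1) we give an algorithm, FEDRESDIFF, whose bias is proportional to the $n$-th power of the mismatch; 2) we prove that no algorithm tolerates a mismatch polynomially larger than $N^{-1/(2n)}$; and 3) beyond this threshold, we find the loss in the exponent exactly for one local feature, and up to a factor polynomial in $n$ and $k$ for $k$ local features.

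**Related work.** Optimization with shared and personal parameters is studied in [14, 17]. The minimax analysis in [6] measures heterogeneity by the distance between the clients' optimal models. We allow that distance to be of constant order throughout.

Our question is an incidental parameter problem [13], and the closest work concerns panel data. Dano, Honoré and Weidner [7] identify the shared logit coefficient when the local features satisfy a linear relation with coefficients in $\{-1,0,1\}$. For continuous features this event has probability zero. Honoré and Kyriazidou [9] use kernel weights, in a dynamic logit model, to exploit coincidences that hold approximately. Moment conditions that remove individual parameters exactly, approximately or to high order are developed in [1, 2, 8]. In particular, [2] obtains parametric rates when $n$ grows as a power of $N$, and notes that $n$ binary labels supply at most $2^n-1$ independent generalized scores. We know of no published threshold on the mismatch, and of no matching rates at fixed $n$ for the model below.

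We borrow three further ideas: bias that is a product of errors [15], weights built from an empirical Gram matrix on a separate sample [12], and signed versions of de Finetti's theorem [10, 11].

## 2 Problem Setting and Comparison

Each of $N$ independent clients holds $n$ i.i.d. samples. A sample consists of a global feature $x\in[-1,1]^d$, a local feature $z\in[-1,1]^k$ and a label $y\in\{0,1\}$. At client $i$, the feature $u=(x,z)$ has density $\mu_i$ with respect to the uniform distribution, and

$$\Pr(y=1\mid x,z)=\frac{1}{1+\exp(-w^\top x-\theta_i^\top z)}.$$

This is the two-class case of model (3) in [17]. The parameters $w\in[-1,1]^d$ and $\theta_i\in[-1,1]^k$ are arbitrary.

**Assumption 1.** *The densities are unknown and satisfy $1/2\le\mu_i\le2$. They need not be smooth.*

**Assumption 2.** *For all $i,i'$, we have $\|\mu_i-\mu_{i'}\|_\infty\le\varepsilon$, where $\varepsilon=N^{-\gamma}$ and $\gamma\ge0$.*

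We study the minimax risk

$$R_N=\inf_{\hat w}\ \sup_{w,\{\theta_i\},\{\mu_i\}}\mathbb E\|\hat w-w\|,$$

where $\hat w$ may use all of the data.

In the label-space model $y=w^\top x+\theta_i^\top z+\text{noise}$, a client with $n>k$ samples can project out its local features. This gives the rate $N^{-1/2}$ for every $\varepsilon$, as is classical [5]. The following example shows how mismatch interferes in logit space.

**Example 1.** Let $n=d=k=1$ and $w=0$. Half of the clients have $\theta=1$ and density $1+\varepsilon xz/2$. The others have $\theta=-1$ and density $1-\varepsilon xz/2$. The pooled features are uniform, and the pooled labels satisfy
$$\Pr(y=1\mid x,z)=\tfrac12+\tfrac{\varepsilon}{4}\,xz\tanh(z/2).$$
The global feature appears to have an effect of order $\varepsilon$, although it has none at any client.

**Notations.** We fix $n,d,k,\gamma$ and let $N\to\infty$. Constants $c,C$ may depend on all fixed quantities, and $\widetilde O$ hides powers of $\log N$. For one client, write $U=(u_1,\dots,u_n)$ and $Z=(z_1,\dots,z_n)$. For a label vector $y\in\{0,1\}^n$, put $x_y=\sum_jy_jx_j$ and $z_y=\sum_jy_jz_j$. The all-ones and all-zeros label vectors are $\mathbf 1$ and $\mathbf 0$. Then

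$$p_{w,\theta}(y\mid U)=\frac{\exp(w^\top x_y+\theta^\top z_y)}{\Lambda_{w,\theta}(U)},\qquad \Lambda_{w,\theta}(U)=\prod_j\big(1+e^{w^\top x_j+\theta^\top z_j}\big).\tag{1}$$

Finally, let $m=2^{\lceil n/k\rceil}$. Let $q=2^n-1$ if $k=1$, and $q=m/2$ if $k\ge2$.

## 3 Algorithms

A first attempt is matching. By (1), the odds of $\mathbf 1$ against $\mathbf 0$ do not involve $\theta$ when $z_1+\dots+z_n=0$. For $k=1$, keeping the clients whose sum is at most $h$ in absolute value gives bias $O(h)$ and variance $O(1/(Nh))$. The resulting rate is $N^{-1/3}$ for every $n$.

We improve on this in two ways. First, we use the other label vectors as interpolation nodes. When the local features have size $h$, this reduces the bias to $h^q$.

Second, we use the form of the remaining bias. For $k=1$ it is $z_1+\dots+z_n$ times a smooth function. Give a client the weight

$$\frac{K_1(u_1)\cdots K_n(u_n)}{z_1+\dots+z_n},$$

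where each $K_j$ nearly annihilates smooth functions under the average feature distribution. In the bias the denominator cancels, so each of the $n$ independent samples contributes a factor $\varepsilon$. In the signal the denominator remains, and the weights do not annihilate it.

### 3.1 FEDRESDIFF

Lemma 1 in the appendix constructs an anchor $A^\circ=(a_1^\circ,\dots,a_n^\circ)$ with $\sum_ja_j^\circ=0$, and interpolation coefficients $c_y(A)$ for $A$ near $A^\circ$. Given a bandwidth $h$ and a fixed integer $M$, set

$$\eta=N^{-1/M},\qquad \rho=2^{-d-k}(h\eta)^k,\qquad D=[-1,1]^d\times[1,2]^k.$$

Client $i$ rescales its $j$-th sample by writing $z_{ij}=h(a_j^\circ+\eta\zeta_{ij})$ and $\bar u_{ij}=(x_{ij},\zeta_{ij})$. We use the following objects.

- For $\zeta=(\zeta_1,\dots,\zeta_n)$, let $S_l(\zeta)=\sum_j\zeta_{j,l}$ and $S(\zeta)=\prod_{l=1}^kS_l(\zeta)$.
- The vector $\phi$ lists the orthonormal Legendre polynomials on $D$ of degree at most $\lceil\log^2N\rceil$.
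- The signed measure $\kappa$ on $[1,2]^k$ is the $k$-fold product of the finite difference $\sum_{r=0}^M(-1)^r\binom Mr\delta_{1+r/M}$.
- For $p\le d$, let $x^*_{p1}$ be the $p$-th unit vector, and let $x^*_{pj}=0$ for $j\ge2$. Put $\tau_{pj}=\delta_{x^*_{pj}}\otimes\kappa$.

Both $\phi$ and the weights below are zero outside $D$. A client with any $\bar u_{ij}\notin D$ reports zero in Step 2.

> **Algorithm 1** FEDRESDIFF
>
> **input parameters:** $h,M$
>
> ▷ *Step 1. compute the weights*
>
> Option I ($\gamma=0$): set $\omega_{pj}(\bar u)=(\log N)^d\,\mathbb I\{\|x-x^*_{pj}\|_\infty\le1/\log N\}$.
>
> Option II ($\gamma>0$): average $\rho^{-1}\phi(\bar u_{ij})\phi(\bar u_{ij})^\top$ over the clients $i\le N/2$, and clip the eigenvalues to $[1/2,2]$ to obtain $\hat G_j$. Broadcast $\omega_{pj}=\phi^\top\hat G_j^{-1}\int\phi\,d\tau_{pj}$.
>
> ▷ *Step 2. estimate the global parameter*
>
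> Each client $i>N/2$, with observed label vector $y$, reports for $p=1,\dots,d$ the function
> $$v\mapsto\frac{\prod_j\omega_{pj}(\bar u_{ij})}{\rho^n\,S(\zeta_i)}\;c_y(Z_i/h)\;e^{-v^\top x_y}.$$
> The server averages these functions to obtain $\Psi_p(v)$. It returns a minimizer $\hat w$ of $\max_p|\Psi_p(v)|$ over $v\in[-1,1]^d$.

### 3.2 Guarantees

**Theorem 1.** *For all $n,d,k\ge1$ and $\gamma\ge0$,*

$$N^{-\frac12+\beta_-(\frac12-n\gamma)_+-o(1)}\ \le\ R_N\ \le\ N^{-\frac12+\beta_+(\frac12-n\gamma)_++o(1)},$$

*where $\beta_-=\dfrac1{300k^3n^4m}$ and $\beta_+=\dfrac{kn}{m+kn}$. In particular, $R_N=N^{-1/2+o(1)}$ if and only if $\gamma\ge\dfrac1{2n}$.*

The location of the threshold thus depends only on the number of samples per client. The size of the local model determines how much is lost beyond it.

**Theorem 2.** *For $k=1$ and all $n,d\ge1$ and $\gamma\ge0$,*

$$R_N=N^{-\min\left\{\frac12,\ \frac{2^n-1+\gamma n^2}{2^{n+1}+n-2}\right\}+o(1)}.$$

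At $\gamma=0$, the exponents for $n=1,2,3,4$ are $\frac13,\frac38,\frac7{17},\frac{15}{34}$.

**Remark.** The lower bounds hold in the i.i.d. model of [17]: each pair $(\mu_i,\theta_i)$ is fixed before client $i$ draws its data. We do not determine the $N^{o(1)}$ factors, or the exact exponent beyond the threshold when $k\ge2$. The upper bounds use the positive density of the local features near the origin. Their constants grow rapidly with $n$ and $M$, and we make no claim about practical performance.

## A Auxiliary Lemmas

We use two standard facts.

**(F1)** A function that is holomorphic and bounded by 1 on a fixed complex neighborhood of a box is uniformly within $Ce^{-cL}$, on the box, of a polynomial of degree $L$ (Bernstein; see [4]).

**(F2)** If $P$ is a nonzero polynomial of degree at most $r$, then $\{|P|\le t\}$ has measure at most $C_Pt^{1/r}$ inside a fixed box [3].

For $A=(a_1,\dots,a_n)\in\mathbb R^{kn}$, write $a_y=\sum_jy_ja_j$.

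**Lemma 1.** *There are $A^\circ\in(-\frac12,\frac12)^{kn}$ with $a^\circ_{\mathbf 1}=0$ and real-analytic functions $c_y(A)$ on a ball around $A^\circ$ such that:*

1. *$\sum_yc_y(A)P(a_y)=0$ for every polynomial $P$ of degree less than $q$;*
2. *if $a_{\mathbf 1}=0$, then $c_{\mathbf 1}=1$, $c_{\mathbf 0}=-1$, and all other $c_y$ vanish.*

*Proof.* We first choose $A^\circ$ so that no nonzero polynomial of degree less than $q$ vanishes at all the points $a_y^\circ$ with $y\ne\mathbf 1$.

For $k=1$, take a generic small point of the hyperplane $a_{\mathbf 1}=0$. The $2^n-1$ sums are then distinct. For $k\ge2$, assign $\lfloor(n-1)/k\rfloor$ of the first $n-1$ vectors to each coordinate axis, with lengths proportional to $1,2,4,\dots$. Set the rest of these $n-1$ vectors to zero, and choose $a_n^\circ$ to make the total zero. The sums with $y_n=0$ form a product grid with $q$ points per side, which suffices.

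The evaluation matrix therefore has full column rank near $A^\circ$. Its pseudoinverse gives analytic functions $c^{(l)}_y(A)$, for $y\neq\mathbf 1$ and $l\le k$, such that
$$\sum_{y\ne\mathbf 1}c_y^{(l)}P(a_y)=\int_0^1\partial_lP(ta_{\mathbf 1})\,dt\qquad\text{whenever }\deg P<q.$$
Put $c_{\mathbf 1}^{(l)}=0$ and $c_y=\mathbb I\{y=\mathbf 1\}-\mathbb I\{y=\mathbf 0\}-\sum_la_{\mathbf 1,l}\,c_y^{(l)}$. Property 2 is immediate, and property 1 is the fundamental theorem of calculus. □

For a function $Q(U)$, let $\|Q\|_\otimes$ be the infimum of $\sum_r|b_r|$ over countable representations
$$Q(U)=\sum_rb_r\prod_jg_{rj}(u_j)$$
with real measurable $|g_{rj}|\le1$. This norm is submultiplicative. Let $\operatorname{Sym}Q$ be the average of $Q$ over permutations of the samples. Call a density $\mu$ *admissible* if $\|\mu-1\|_\infty\le\varepsilon/2$. Any collection of admissible densities satisfies Assumptions 1 and 2.

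**Lemma 2.** *If $\|Q\|_\otimes<\infty$, then $\operatorname{Sym}Q=\sum_rb_r\mu_r^{\otimes n}$ with admissible $\mu_r$ and $\sum_r|b_r|\le C\varepsilon^{-n}\|Q\|_\otimes$.*

*Proof.* It suffices to treat a single product. With independent uniform signs $\sigma_j$, polarization gives
$$\operatorname{Sym}(g_1\otimes\dots\otimes g_n)=\frac{n^n}{n!}\,\mathbb E\Big[\sigma_1\cdots\sigma_n\Big(\frac1n\sum_j\sigma_jg_j\Big)^{\otimes n}\Big].$$
For $|g|\le1$ and $t=\varepsilon/(6n)$, an $n$-th finite difference gives
$$g^{\otimes n}=\frac1{n!\,t^n}\sum_{r=0}^n(-1)^{n-r}\binom nr(1+rtg)^{\otimes n}.$$
Each $1+rtg$ is an admissible density times a constant in $[5/6,7/6]$. □

The next lemma is a special case of the volume estimates for decomposable forms in [16]. We prove it directly.

**Lemma 3.** *Let $k=1$. For each $y$, the set $\{Z:\prod_{y'\ne y}|z_y-z_{y'}|\le t\}$ has volume at most $Ct^{n/q}$.*

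*Proof.* After changing the signs of some coordinates, the factors are the $q$ nonempty subset sums. Given $Z$, choose sums $\ell_1,\dots,\ell_n$ greedily: $\ell_r$ has the least absolute value among the sums outside the linear span of $\ell_1,\dots,\ell_{r-1}$. Put $s_r=|\ell_r(Z)|$, so that $s_1\le\dots\le s_n$.

A subspace of dimension $r-1$ contains at most $2^{r-1}-1$ nonzero $0/1$ vectors. Hence, in increasing order, the factors in positions $2^{r-1},\dots,2^r-1$ are at least $s_r$. The product is therefore at least $\prod_rs_r^{2^{r-1}}$.

There are finitely many possible bases, so it suffices to bound the volume of $\{0<s_1\le\dots\le s_n:\prod_r s_r^{2^{r-1}}\le t\}$. Substitute $s_r=b_rs_{r+1}$ for $r<n$. The constraint becomes $s_n^q\prod_{r<n}b_r^{2^r-1}\le t$, and the Jacobian is $s_n^{n-1}\prod_{r<n}b_r^{r-1}$. The volume equals
$$\frac{t^{n/q}}n\prod_{r<n}\int_0^1b^{\,r-1-n(2^r-1)/q}\,db.$$
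Each integral is finite because $r/(2^r-1)$ is strictly decreasing in $r$. □

**Lemma 4.** *Let $E=12kn^2m$. For a Laurent polynomial $P$ in the variables $\xi_{jl}$ and $t_l$ ($j\le n$, $l\le k$), let $P^y$ be the result of substituting $t_l=\prod_j\xi_{jl}^{2y_j-1}$. For every $y$ there is a $P$, with $\xi$-exponents in $[-E,E]$ and $t$-exponents in $[0,E]$, such that $P^y\ne0$ and $P^{y'}=0$ for all $y'\ne y$.*

*Proof.* Split the samples into $k$ blocks of sizes $n_l\le\lceil n/k\rceil$, and put $E_0=4knm$. Let $V$ be the space of Laurent polynomials with $\xi$-exponents in $[-E_0,E_0]$ and $t_l$-exponent in $[0,2^{n_l})$. Its dimension is $2^n(2E_0+1)^{kn}$.

The map $P\mapsto(P^y)_y$ is injective on $V$, because the $2^n\times2^n$ matrix of substituted $t$-monomials has nonzero determinant. To check this, set $\xi_{jl}$ to the $j$-th prime if $j$ is in block $l$, and to 1 otherwise. The matrix becomes a Kronecker product of invertible Vandermonde matrices.

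Given an ordering of $\{0,1\}^n$, call $y$ *good* if some $P\in V$ has $P^y\neq0$ and $P^{y'}=0$ for all earlier $y'$. The map $P\mapsto(P^y)_{y\text{ good}}$ is still injective, since the first $y$ with $P^y\ne0$ is good. Each $P^y$ lies in a space of dimension $(2E_0+2m+1)^{kn}$. The fraction of good $y$ is therefore at least $(1-m/E_0)^{kn}\ge3/4$.

Inverting $\xi_{j1},\dots,\xi_{jk}$ preserves $V$ and flips $y_j$. So under a uniformly random ordering all $y$ are good with the same probability, which is at least $3/4$. For fixed $y'\ne y$, the event that $y$ is good and $y'$ precedes it has probability at least $1/4$.

Since $2^n(3/4)^{3n}<1$, there are $3n$ orderings such that each $y'\ne y$ has this property in at least one of them. Multiply the witnesses from the orderings in which $y$ is good. The exponents of the product are bounded by $3nE_0=E$. □

## B Analysis for FEDRESDIFF

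**Lemma 5.** *If $M$ is fixed and $h\to0$, then*
$$\mathbb E\|\hat w-w\|=\widetilde O\big(\varepsilon^nh^q+(N\rho^n)^{-1/2}\big).$$

*Proof.* We may assume $N\rho^n\ge1$, since the error is bounded. Condition on Step 1, and let $\bar\Psi_p$ be the conditional mean of $\Psi_p$. The number and the sup norms of the Legendre polynomials are $\widetilde O(1)$. Hence $\|\omega_{pj}\|_\infty=\widetilde O(1)$ under both options.

Let $\nu_{ij}$ be the measure on $D$ with Lebesgue density $\mu_i(x,h(a^\circ_j+\eta\zeta))$. By (1), the expected report of client $i$ is $\int F_v\,d\bigotimes_j(\omega_{pj}\nu_{ij})$. Here, with $A=A^\circ+\eta\zeta$,

$$F_v=\frac{\sum_yc_y(A)\exp\big((w-v)^\top x_y+h\,\theta_i^\top a_y\big)}{S(\zeta)\prod_j\big(1+\exp(w^\top x_j+h\,\theta_i^\top a_j)\big)}.$$

This function is jointly analytic in the rescaled samples and in $(w,v,\theta_i,h,\eta)$, including at $h=0$ and $\eta=0$. By compactness, all the estimates below are uniform.

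*Three properties of $F$.* Taylor expansion in $h$ and Lemma 1(1) give
$$F_w=O(h^q).\tag{2}$$

By Lemma 1(2), $S(\zeta)F_w$ is an analytic function of $A$ that vanishes when $a_{\mathbf 1}=0$. It can therefore be written as $\sum_la_{\mathbf 1,l}H_l(A)$ with analytic $H_l$, where we suppress the other arguments. Since $a_{\mathbf 1,l}=\eta S_l(\zeta)$,
$$F_w=\eta\sum_l\frac{H_l(A^\circ+\eta\zeta)}{\prod_{l'\ne l}S_{l'}(\zeta)}.$$
The $M$-th derivative of the $l$-th term in $\zeta_{j,l}$ is $O(\eta^M)$, because its denominator does not involve that variable. The measure $\kappa$ takes an $M$-th difference in every coordinate. Thus, for each $j$ and all values of the other samples,
$$\int F_w\,d\tau_{pj}(\bar u_j)=O(\eta^M)=O(1/N).\tag{3}$$

Finally, expansion around $h=\eta=0$ and $x_j=x^*_{pj}$ gives
$$F_v-F_w=\frac{e^{w_p-v_p}-1}{2^{n-1}(1+e^{w_p})S(\zeta)}+O\Big(\big(h+\eta+\max_j\|x_j-x^*_{pj}\|\big)\|v-w\|\Big).\tag{4}$$

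*Option II.* Let $G_{ij}=\int\phi\phi^\top d\nu_{ij}$. Its eigenvalues lie in $[1/2,2]$, and $\|G_{ij}-G_{i'j}\|_{\rm op}\le\varepsilon$. Let $g$ be the maximum over $j$ of the Frobenius distance from $\hat G_j$ to the average of $G_{ij}$ over $i\le N/2$. Clipping is the Frobenius projection onto a convex set containing that average. Hence
$$g=\widetilde O(1),\qquad \mathbb Eg^2=\widetilde O\big(1/(N\rho)\big).$$

Fix $i$ and $p$, and decompose
$$\omega_{pj}\nu_{ij}=\tau_{pj}+e_j+r_j,$$
where $e_j$ has density $\phi^\top(G_{ij}-\hat G_j)\hat G_j^{-1}\int\phi\,d\tau_{pj}$. The total variation of $e_j$ is $\widetilde O(\varepsilon+g)$. The remainder $r_j$ has total variation $\widetilde O(1)$ and satisfies $\int\phi\,dr_j=0$.

Expand the product of these $n$ measures. By (F1), any term containing an $r_j$ contributes $O(1/N)$ to the integral of $F_v$. At $v=w$, any term containing a $\tau_{pj}$ contributes $\widetilde O(1/N)$, by (3). The only other term is $e_1\otimes\dots\otimes e_n$, to which we apply (2). This yields
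$$|\bar\Psi_p(w)|=\widetilde O\big((\varepsilon+g)^nh^q+1/N\big).\tag{5}$$

Next, integrate $F_v-F_w$, choosing $p$ to maximize $|v_p-w_p|$. Up to sign, $\int S^{-1}d\kappa^{\otimes n}$ is the $k$-th power of an $nM$-th finite difference of $t\mapsto1/t$ on the positive axis. It is therefore nonzero. By (4), the term $\bigotimes_j\tau_{pj}$ contributes at least $c\|v-w\|$ in absolute value, with the same sign for all clients. The other terms contribute $\widetilde O(\varepsilon+g)\|v-w\|+O(1/N)$. Since $\gamma>0$, for large $N$ we obtain
$$\max_p|\bar\Psi_p(v)-\bar\Psi_p(w)|\ge c\|v-w\|-O(1/N)\quad\text{for all }v,\tag{6}$$
provided that $g\le(\log N)^{-C}$. This condition fails with probability $\widetilde O(1/(N\rho))$.

*Option I.* Now $\varepsilon=1$, and the measures $\omega_{pj}\nu_{ij}$ are positive, with mass between two positive constants. So (2) gives (5) with $g=0$, and (4) gives (6).

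*Sampling error.* Each report has the form $Ke^{-v^\top x_y}$. The coefficient $K$ is $\widetilde O(\rho^{-n})$ and is nonzero with probability $O(\rho^n)$, so $\mathbb EK^2=\widetilde O(\rho^{-n})$. Expand the exponential in powers of $v$, and bound the mean absolute deviation of each averaged coefficient by its standard deviation. Since $\|x_y\|_\infty\le n$,
$$\mathbb E\sup_{v,p}|\Psi_p(v)-\bar\Psi_p(v)|\le d\,e^{dn}\,\widetilde O\big((N\rho^n)^{-1/2}\big).$$

When (6) holds, the definition of $\hat w$ gives
$$c\|\hat w-w\|\le2\max_p|\bar\Psi_p(w)|+2\sup_{v,p}|\Psi_p(v)-\bar\Psi_p(v)|+O(1/N).$$
Take expectations, using (5) and $\mathbb Eg^n=\widetilde O(\mathbb Eg)=\widetilde O((N\rho)^{-1/2})$. The error is bounded when (6) fails, so that event is absorbed in the stated bound. □

## C Analysis for the Lower Bounds

We will hide a change in $w$ by changing the population of clients. This requires inverting the map from local parameters to label probabilities, outside a small set of features.

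For $B\ge2$, an *inverse of size $B$ and defect $\lambda$* consists of a finite set $\Theta\subset[0,1]^k$, a function $\chi(Z)\in[0,1]$ and functions $f_{y,\theta}(Z)$ such that

$$\sum_{\theta\in\Theta}f_{y,\theta}\,e^{\theta^\top z_{y'}}=\chi\,\mathbb I\{y=y'\},\qquad\sum_{y,\theta}\|f_{y,\theta}\|_\otimes\le CB(\log B)^C,\qquad\int(1-\chi)\le C\lambda.$$

Integrals in this section are with respect to the uniform distribution.

**Lemma 6.** *For all large $B$ there is an inverse of size $B$ and defect $B^{-\alpha}$. One can take $\alpha=n/(2^n-1)$ if $k=1$, and $\alpha=1/(96k^3n^4m)$ for every $k$.*

*Proof.* In both cases we use functions $P_y(s)=\sum_\theta b_{y,\theta}(Z)e^{\theta^\top s}$, independent of $B$, that vanish at $s=z_{y'}$ for all $y'\ne y$. Each $b_{y,\theta}$ is a finite linear combination of exponentials of linear forms in $Z$, so $\|b_{y,\theta}\|_\otimes\le C$. Put $\Delta_y=P_y(z_y)$ and $f_{y,\theta}=b_{y,\theta}\chi/\Delta_y$, with the value zero where $\chi=0$. It remains to choose $\chi$ and to bound $\|\chi/\Delta_y\|_\otimes$.

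*The case $k=1$.* Take $P_y(s)=\prod_{y'\ne y}\big(e^{(s-z_{y'})/q}-1\big)$. Let $\mathcal L$ be the set of nonzero linear forms $z_y-z_{y'}$. Fix a smooth $\psi\ge0$, supported on $1/2\le|t|\le2$, with $\sum_{j\in\mathbb Z}\psi(2^jt)=1$ for $t\ne0$. Since $|\ell(Z)|\le n$ for $\ell\in\mathcal L$, we use only indices $j\ge-\log_2(2n)$. For these,

$$\|\psi(2^j\ell)\|_\otimes\le C,\qquad\Big\|\frac{\psi(2^j\ell)}{e^{\ell/q}-1}\Big\|_\otimes\le C2^j.\tag{7}$$

To see this, divide the second function by $2^j$. Both functions then have the form $\Phi(2^j\ell)$, with $\Phi$ supported in $[-2,2]$ and bounded in $C^2$ uniformly in $j$. With period $8n$, the $r$-th Fourier coefficient of $t\mapsto\Phi(2^jt)$ is $O(2^{-j}\min\{1,4^j/r^2\})$. These bounds sum to $O(1)$. The sine or cosine of a linear form has norm at most $2^n$, which proves (7).

For $J=(J_\ell)_{\ell\in\mathcal L}$, put $\chi_J=\prod_\ell\psi(2^{J_\ell}\ell)$. Let $\chi$ be the sum of $\chi_J$ over those $J$ that satisfy
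$$\sum_{y'\ne y}J_{z_y-z_{y'}}\le\log_2B\qquad\text{for every }y.$$
There are $O((\log B)^{|\mathcal L|})$ such $J$, and each has $\|\chi_J/\Delta_y\|_\otimes\le CB$ by (7). If $\chi(Z)<1$, then $\prod_{y'\ne y}|z_y-z_{y'}|\le2^q/B$ for some $y$. Lemma 3 gives the defect $B^{-n/q}$.

*General $k$.* In the polynomial of Lemma 4, substitute
$$\xi_{jl}=\exp\Big(\frac{z_{jl}}{2E}\Big),\qquad t_l=\exp\Big(\frac{s_l-\frac12\sum_jz_{jl}}E\Big).$$
This defines $P_y(s)$, with all $\theta$ in $[0,1]^k$. Up to a monomial factor, $\Delta_y$ is a nonzero polynomial in $\xi$ of degree at most $4knE$. By (F2), the set where $\min_y|\Delta_y|<t$ has measure $O(t^{1/(4knE)})$.

Partition the cube into $O(t^{-kn})$ boxes of side at most $ct$. Keep a box $I$ if it contains a point $Z_0$ with $\min_y|\Delta_y(Z_0)|\ge t$, and let $\chi$ be the indicator of the kept boxes. Telescoping each monomial over the samples gives $\|\mathbb I_I\cdot(\Delta_y-\Delta_y(Z_0))\|_\otimes\le t/2$ when $c$ is small. A geometric series then gives $\|\mathbb I_I/\Delta_y\|_\otimes\le2/t$.

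Thus $\|\chi/\Delta_y\|_\otimes=O(t^{-kn-1})$. Choose $t=B^{-1/(kn+1)}$, and note that $4knE(kn+1)\le96k^3n^4m$. □

**Lemma 7.** *Suppose that there is an inverse of size $B$ and defect $\lambda$. If $\delta\in(0,1]$ satisfies $\delta B(\log B)^C\le c\,\varepsilon^n$ and $N\delta^2\lambda\le c$, then $R_N\ge\delta/4$.*

*Proof.* Let $w'=(\delta,0,\dots,0)$. A *type* is a pair $(\mu,\theta)$ with $\mu$ admissible and $\theta\in[0,1]^k$. For a finite, countably supported signed measure $\pi$ on types, define
$$L_w^\pi(U,y)=\sum_{(\mu,\theta)}\pi(\mu,\theta)\,\mu^{\otimes n}(U)\,p_{w,\theta}(y\mid U).$$

*Correcting one type.* Let $\pi$ be a point mass, and put $D_y(U)=(L_0^\pi-L_{w'}^\pi)(U,y)$. Telescoping over the samples gives $\|D_y\|_\otimes\le C\delta$. For $\theta\in\Theta$, set
$$Q_\theta=\Lambda_{w',\theta}\sum_yD_y\,e^{-w'^\top x_y}f_{y,\theta}.$$
By (1) and the definition of an inverse,
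$$\sum_\theta Q_\theta(U)\,p_{w',\theta}(y\mid U)=\chi(Z)\,D_y(U).$$

Both $p_{w',\theta}$ and $D$ are invariant when features and labels are permuted together. So the identity remains true with $\operatorname{Sym}Q_\theta$ in place of $Q_\theta$ and $\bar\chi=\operatorname{Sym}\chi$ in place of $\chi$. Applying Lemma 2 to each $Q_\theta$ produces a signed measure $T\pi$ on types with

$$L_{w'}^{T\pi}=\bar\chi\,\big(L_0^\pi-L_{w'}^\pi\big).\tag{8}$$

Its total variation is at most $C\varepsilon^{-n}\delta B(\log B)^C\le1/2$. Extend $T$ linearly. Then (8) holds for every $\pi$, and $T$ has norm at most $1/2$.

*Making the priors positive.* Let $\pi^{(0)}$ be any point mass, and let $\pi^{(r+1)}=|T\pi^{(r)}|$. Define the finite measures
$$\pi_0=\sum_{r\ge0}\pi^{(r)},\qquad\pi_1=\pi_0+T\pi_0=\pi^{(0)}+\sum_{r\ge0}\big(|T\pi^{(r)}|+T\pi^{(r)}\big).$$
Both are nonnegative. By (8),
$$L_{w'}^{\pi_1}-L_0^{\pi_0}=(1-\bar\chi)\big(L_{w'}^{\pi_0}-L_0^{\pi_0}\big).\tag{9}$$
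The right side sums to zero over $y$, so $\pi_0$ and $\pi_1$ have the same mass. Normalize both to be probability measures.

*Testing.* We have $L_0^{\pi_0}\ge c$ everywhere, and (9) is at most $C\delta(1-\bar\chi)$ in absolute value. The $\chi^2$-divergence between the two laws of one client's data is therefore at most $C\delta^2\lambda$.

Draw the $N$ types independently, either from $\pi_0$ with $w=0$ or from $\pi_1$ with $w=w'$. Every outcome satisfies Assumptions 1 and 2. Since $N\delta^2\lambda\le c$, the two laws of the full data are within total variation distance $1/2$. Le Cam's two-point bound gives $R_N\ge\delta/4$. □

*Proof of Theorems 1 and 2.* Suppose first that $\gamma\ge1/(2n)$. Lemma 5 with $h=\eta$ gives $R_N=\widetilde O(N^{-1/2+kn/M})$ for every fixed $M$. The zero functions form an inverse of defect 1. For this inverse $T=0$, so the first condition of Lemma 7 is not needed, and we obtain $R_N\ge cN^{-1/2}$.

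Now let $\gamma<1/(2n)$. Apply Lemma 5 with $h=(N\varepsilon^{2n})^{-1/(2q+kn)}$. Since $M$ can be arbitrarily large,
$$R_N\le N^{-\frac12+\frac{kn}{2q+kn}(\frac12-n\gamma)+o(1)}.$$
Apply Lemmas 6 and 7 with $B=(N\varepsilon^{2n})^{1/(2+\alpha)}$ and $\delta=\varepsilon^nB^{-1}(\log N)^{-C'}$, where $C'$ is a large constant. Both conditions of Lemma 7 hold for large $N$, and so
$$R_N\ge N^{-\frac12+\frac{\alpha}{2+\alpha}(\frac12-n\gamma)-o(1)}.$$

For every $k$ we have $2q\ge m$ and $\alpha/(2+\alpha)\ge\beta_-$, which proves Theorem 1. For $k=1$, taking $\alpha=n/q$ makes both coefficients equal to $n/(2^{n+1}+n-2)$, which proves Theorem 2. □
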